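# Nearly Optimal Communication for Linear Algebra in the Personalized CONGEST Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the personalized CONGEST model of Esfandiari, Kacham, Mirrokni, Woodruff and Zhong (STOC 2024), every node of a network holds $d$-dimensional rows and must solve a problem on the rows within $\Delta$ hops of it. Their $\Delta$-round protocols use messages of $\tilde O_\Delta(d^2/\varepsilon^2)$ bits for $\ell_2$ subspace embeddings and least squares regression, and $\tilde O_\Delta(kd/\varepsilon^3)$ bits for rank-$k$ approximation. We show that for $\Delta\ge3$, $d\ge3$ and small enough $\varepsilon$, the optimal message sizes for these three problems are
$$d^2/\varepsilon^2,\qquad d^2/\varepsilon,\qquad kd/\varepsilon+k^2/\varepsilon^2\ \ (\text{for } d\ge 2k),$$
up to polylogarithmic factors and a factor $2^{O(\sqrt{\log(1/\varepsilon)})}$. The lower bounds hold on a known graph on which no data item is stored twice. If more rounds are allowed, they apply to the number of rounds times the message size. The protocols use shared randomness and have no polynomial dependence on $\Delta$ in their message size. For every fixed $p\ge1$ we also find the optimal exponent of $1/\varepsilon$ for $\ell_p$ subspace embeddings and $\ell_p$ regression, although for $p\neq2$ a polynomial gap in $d$ remains.

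## 1 Introduction

A device in a large network often wants a model fitted to the data near it. Esfandiari, Kacham, Mirrokni, Woodruff and Zhong [EKMWZ24] formalized this as the *personalized CONGEST model*. Each node of a graph holds some rows of a matrix. The nodes exchange bounded messages with their neighbors for $\Delta$ rounds, and then each node solves a problem on its own $\Delta$-hop neighborhood. A row can reach a node along many paths, but it must be counted once.

The protocols of [EKMWZ24] avoid double counting by sampling rows with shared hash functions. They solve subspace embedding, regression and low rank approximation, paying $\varepsilon^{-2}$ for the first two problems and $\varepsilon^{-3}$ for the third. That paper proves no lower bounds for these problems.

It is not clear that any polynomial dependence on $1/\varepsilon$ is needed. Suppose the nodes hold disjoint data. The Gram matrix $A^\top A$ has $\tilde O(d^2)$ bits, can be summed along a tree, and solves all three $\ell_2$ problems exactly. Lower bounds for compressing a single matrix [LWW21, Li26] therefore say nothing about the role of $\varepsilon$ in the bit complexity when $p=2$. The same holds for every even $p$, because $\|Ax\|_p^p$ is then a polynomial in $x$.

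> **Question 1:** Does a personalized $\ell_2$ subspace embedding need messages of $d^2/\varepsilon^2$ bits?

Regression and low rank approximation ask for one good solution, so they may be easier. For low rank approximation, Frequent Directions [GLPW16] stores $O(kd/\varepsilon)$ numbers, and Boutsidis, Woodruff and Zhong [BWZ16] give a linear sketch of $O(kd/\varepsilon)+\mathrm{poly}(k/\varepsilon)$ words. Woodruff [Woo14] proved an $\Omega(kd/\varepsilon)$ streaming lower bound. Both sketches count a row twice if it arrives twice, so neither can simply be propagated through a graph.

> **Question 2:** What is the complexity of personalized regression and low rank approximation?

### 1.1 Our Results

We answer both questions up to a factor $\Gamma=2^{C\sqrt{\log(1/\varepsilon)}}=\varepsilon^{-o(1)}$ and polylogarithmic factors, in the $\ell_2$ case. Throughout, $p\ge1$ is fixed and $\bar p=\max(p/2,1)$.

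| Problem | [EKMWZ24], $\tilde O_\Delta(\cdot)$ | Upper bound, $\tilde O(\cdot)$ | Lower bound $\times\,\Gamma$ |
|---|---|---|---|
| $\ell_2$ subspace embedding | $d^2/\varepsilon^2$ | $d^2/\varepsilon^2$ | $d^2/\varepsilon^2$ |
| $\ell_2$ regression | $d^2/\varepsilon^2$ | $d^2/\varepsilon$ | $d^2/\varepsilon$ |
| Rank-$k$ approximation, $d\ge2k$ | $kd/\varepsilon^3$ | $kd/\varepsilon+k^2/\varepsilon^2$ | $kd/\varepsilon+k^2/\varepsilon^2$ |
| $\ell_p$ subspace embedding | $d^{\bar p+2}/\varepsilon^2$ | $d^{\bar p+2}/\varepsilon^2$ | $d^{\bar p+1}/\varepsilon^2$ |
| $\ell_p$ regression, $p>1$ | $d^{\bar p+2}/\varepsilon^2$ | $d^{\bar p+2}/\varepsilon$ | $d^2/\varepsilon$ |
| $\ell_1$ regression | $d^3/\varepsilon^2$ | $d^3/\varepsilon^2$ | $d^2/\varepsilon^2$ |

*Table 1: Bits per edge per round.*

**Theorem 1.1 (Lower bounds).** *Let $\Delta\ge3$, $d\ge3$ and $\varepsilon\le\varepsilon_0(p)$. For each problem in Table 1 there is a graph with $\Delta\cdot\mathrm{poly}(d/\varepsilon)$ nodes on which the following holds. If a correct protocol uses $R$ rounds of $B$-bit messages, then $RB$ is at least the entry in the last column divided by $\Gamma$. If $R=\Delta$, the same bound holds for $B$ itself. This is so even if all nodes know the graph, no data item is stored twice, and there are $\mathrm{poly}(d/\varepsilon)$ rows with integer entries of size $\mathrm{poly}(d/\varepsilon)$.*

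**Theorem 1.2 (Upper bounds).** *For every $\Delta\ge1$ and $0<\varepsilon\le1/2$, each problem in Table 1 has a $\Delta$-round protocol with shared randomness and the stated message size. Nodes need only know their neighbors, and data items may be stored at several nodes.*

The condition $\Delta\ge3$ in Theorem 1.1 cannot be dropped. Suppose $\Delta=2$, the graph is known and the data are disjoint. Assign each node at distance two from $v$ to one neighbor of $v$, and let that neighbor forward the sum of the assigned Gram matrices. This solves the $\ell_2$ problems exactly with $\tilde O(d^2)$-bit messages. The third hop thus raises the cost of an embedding by a factor of nearly $\varepsilon^{-2}$.

Theorem 1.2 also removes the factor $\Delta^2$ and the requirement $\varepsilon<1/\Delta$ from [EKMWZ24, Theorem 7.5]. We measure only communication and make no claims about local running time. We leave open whether $\Gamma$ can be removed, and what the exponent of $d$ is for $p\ne2$.

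### 1.2 Our Techniques

**Many Fourier coefficients through a small cut.** We place $N\approx\varepsilon^{-2}$ data nodes behind a cut of only $2^{O(\sqrt{\log N})}$ edges. Every Walsh–Hadamard coefficient of the data is a signed sum of $2^{\sqrt{\log N}}$ neighborhood sums of nodes on the other side. Estimating these sums to within $\varepsilon N$ reveals a constant fraction of the information at the data nodes, and each data node can hold $\Omega(d^2)$ bits. Reconstruction from approximate counts of conjunctions comes from the privacy literature [KRSU10] and was applied to itemset sketches in [LMTU16]. Small cuts indexed by pieces of node names appear in [ACK16]. For the optimization problems, we add private rows that make every near-optimal solution reveal the sums.

**Sampling with no loss per hop.** Like [EKMWZ24], we use coordinated sampling, whose use for neighborhoods goes back to Cohen [Coh97], together with the monotonicity of sensitivities. That paper spends a new hash function on each hop. We instead estimate sensitivities by a rule that works simultaneously for *every* superset of an ideal sample, so the history of the sample does not matter. The rule resembles the edge strengths of Benczúr and Karger [BK96].

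**Few long rows and many short rows.** For low rank approximation, a ridge leverage score sample [CMM17] of $\tilde O(k/\varepsilon)$ rows identifies a subspace containing a good solution. If this subspace has dimension about $k\theta$, then $\tilde O(k/(\varepsilon^2\theta))$ further rows suffice to find the solution, and each can be compressed to $\tilde O(k\theta)$ numbers. The product does not depend on $\theta$, so we can send such a sample for every dyadic $\theta$. We remove the bias of the compression by using two independent projections of each row, as in [KAS14].

## 2 Preliminaries

### 2.1 Notation

A data item is a key $i$ together with a row $a_i\in\mathbb Z^d$. A key carries the same row wherever it is stored, and zero rows are ignored. A known, sufficiently large number $n$ bounds the number of nodes, the keys, the absolute values of the entries, $d$, $\Delta$ and $1/\varepsilon$. The notation $\tilde O$ hides powers of $\log n$. Constants $C,c>0$ may depend on $p$ and change from line to line.

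Let $\mathcal A_v^t$ be the set of items within distance $t$ of node $v$. In each round, each node sends a $B$-bit string to each neighbor, and we call $B$ the *bandwidth*. As in [EKMWZ24], the nodes share fully random hash functions. A protocol is *correct* if, with probability at least $9/10$, every node $v$ outputs a valid answer for the matrix $A$ with rows $\mathcal A_v^\Delta$. The valid answers are as follows.

- *Subspace embedding:* a matrix $A'$ with $\|A'x\|_p^p=(1\pm\varepsilon)\|Ax\|_p^p$ for all $x$.
- *Regression:* a vector $x\in\mathbb R^{d-1}$ minimizing $\|A(x,-1)\|_p^p$ up to a factor $1+\varepsilon$.
- *Rank-$k$ approximation:* a rank-$k$ orthogonal projector $P$ minimizing $\|A(I-P)\|_F^2$ up to a factor $1+\varepsilon$.

We write $\|\cdot\|$ for Euclidean and operator norms. A symmetric matrix $G$ has eigenvalues $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$, and $G_W$ is its compression to a subspace $W$. Put
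$$\mathrm{tail}(G)=\sum_{j>k}\sigma_j(G),\qquad \mathrm{exc}_G(P)=\sum_{j\le k}\sigma_j(G)-\mathrm{tr}(GP).$$
For $G=A^\top A$, the projector $P$ is valid exactly when $\mathrm{exc}_G(P)\le\varepsilon\,\mathrm{tail}(G)$. Adding a multiple of $I$ to $G$ does not change $\mathrm{exc}_G$.

We write $M'\approx_\eta M$ if $(1-\eta)M\preceq M'\preceq(1+\eta)M$. For $M\succeq0$ this implies $|x^\top(M'-M)y|\le\eta\sqrt{x^\top Mx\cdot y^\top My}$.

### 2.2 Sensitivity Sampling

For weights $w_i\ge0$ let $G_w=\sum_iw_ia_ia_i^\top$ and $\lambda_w=\mathrm{tail}(G_w)/k$. We use three cost functions, with $p=2$ in (a) and (c).

| Case | $\nu_w(x)$ | $\mathfrak S$ | $L_0$ |
|---|---|---|---|
| (a) | $x^\top G_wx$ | $d$ | $C\log n$ |
| (b) | $\sum_iw_i\lvert\langle a_i,x\rangle\rvert^p$ | $d^{\bar p}$ | $Cd\log n$ |
| (c) | $x^\top(G_w+\lambda_wI)x$ | $2k$ | $C\log n$ |

Each is continuous, nondecreasing and homogeneous of degree one in $w$. The *sensitivity* of $a$ is $\tau_w(a)=\sup_x|\langle a,x\rangle|^p/\nu_w(x)$, with $0/0=0$. The subscript $\mathcal A$ denotes unit weights on a set $\mathcal A$. Sensitivities can only decrease when $\mathcal A$ grows. Those of the rows of $\mathcal A$ are at most $1$ and sum to at most $\mathfrak S$; see [MMWY22] and [CMM17, Lemma 4].

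**Fact 2.1.** *Let $1/n\le\eta\le1/2$. Keep the rows of $\mathcal A$ independently with probabilities $p_i\ge\min(1,L_0\eta^{-2}\tau_{\mathcal A}(a_i))$, and give each kept row weight $w_i=1/p_i$. With probability at least $1-n^{-10}$ we have $\nu_w=(1\pm\eta)\nu_{\mathcal A}$ everywhere. In case (c), more precisely,*
$$\pm(G_w-G_{\mathcal A})\preceq\tfrac\eta2(G_{\mathcal A}+\lambda_{\mathcal A}I),\qquad \mathrm{tr}(G_w(I-P))=(1\pm\tfrac\eta2)\,\mathrm{tr}(G_{\mathcal A}(I-P))$$
*for every rank-$k$ orthogonal projector $P$.*

This holds for arbitrary real rows. Cases (a) and (b) are standard; see [EKMWZ24, Section 7.1]. Case (c) is [CMM17, Theorems 5 and 6, and Appendix B].

### 2.3 Concentration

We use the following facts. The first three are from [Ver18, Theorems 5.2.16, 4.4.5 and 4.6.1], and the last is from [Tro12].

1. If $F$ is convex and $L$-Lipschitz and $X$ is a uniform sign vector, then $\Pr[|F(X)-\mathbb EF(X)|\ge t]\le2e^{-ct^2/L^2}$ (Talagrand's inequality).
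2. A $J\times r$ matrix with independent, centered, $O(1)$-subgaussian entries has norm at most $C(\sqrt J+\sqrt r+t)$ with probability at least $1-2e^{-t^2}$.
3. A $J\times r$ matrix $X$ with independent, centered, isotropic, $O(1)$-subgaussian rows satisfies $\|X^\top X-JI\|\le C\sqrt J(\sqrt r+t)+C(\sqrt r+t)^2$ with probability at least $1-2e^{-t^2}$.
4. Let $Y_i$ be independent matrices of size at most $d\times d$. Suppose that $\|Y_i\|$, $\|\sum\mathbb EY_iY_i^\top\|$ and $\|\sum\mathbb EY_i^\top Y_i\|$ are all at most $v$. Then $\Pr[\|\sum(Y_i-\mathbb EY_i)\|\ge t]\le2de^{-ct^2/v}$ for $t\le1$ (matrix Bernstein).

A *sign sketch* $\Phi$ of height $s$ is an $s\times d$ matrix of independent uniform entries $\pm1/\sqrt s$. It *embeds* a subspace if it preserves all squared norms there up to a factor $1\pm\frac12$. By item 3, height $C(r+\log n)$ embeds a fixed $r$-dimensional subspace with probability at least $1-n^{-20}$. Direct calculation shows that $\Phi^\top\Phi e$ has mean $e$ and covariance at most $2\|e\|^2I/s$. The vector $\Phi a_i$ can be stored exactly in $O(s\log n)$ bits.

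## 3 Sampling from All Neighborhoods

Fix one of the three cost functions. Give each key a shared uniform value $h_i\in(0,1]$, and set
$$L_1=4L_0,\qquad J=\lceil10\log_2n\rceil,\qquad\beta=3(J+1),\qquad L_2=2\beta L_1.$$

### 3.1 Estimating Sensitivities

Call weights $w$ on a set $U$ *admissible* if every $i\in U$ satisfies $1\le w_i\le1/h_i$ and
$$w_i=1\quad\text{or}\quad w_i\tau_w(a_i)\le1/L_2.$$
The admissible weights form a nonempty compact set. It is closed under coordinatewise maxima, since raising weights lowers sensitivities. So there is a greatest admissible weighting, determined by $U$ and $h$.

**Lemma 3.1.** *Fix $\mathcal A$ and write $\tau_i=\tau_{\mathcal A}(a_i)$. With probability at least $1-n^{-8}$, the following holds for every $U$ with $\{i\in\mathcal A:h_i\le2L_2\tau_i\}\subseteq U\subseteq\mathcal A$. The greatest admissible weighting $w$ of $U$ satisfies $\frac12\nu_{\mathcal A}\le\nu_w\le\beta\nu_{\mathcal A}$.*

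*Proof.* Put $p_i=\min(1,2L_2\tau_i)$, and put $p_{ij}=\min(1,\max(2^{-j},L_1\tau_i))$ for $0\le j\le J$. Condition on all $h_i\ge n^{-10}$. Also condition on the conclusion of Fact 2.1, with $\eta=1/2$, for the weights $\mathbf 1[h_i\le p_i]/p_i$ and for each of the weightings $\omega^{(j)}_i=\mathbf 1[h_i\le p_{ij}]/p_{ij}$. None of these events involves $U$.

For the lower bound, let $w_i^\circ=1/p_i$ if $h_i\le p_i$, and let $w^\circ_i=1$ for the other $i\in U$. Then $\nu_{w^\circ}\ge\frac12\nu_{\mathcal A}$. If $w_i^\circ>1$, then $w_i^\circ\tau_{w^\circ}(a_i)\le2\tau_i/p_i=1/L_2$. So $w^\circ$ is admissible, and $w\ge w^\circ$.

For the upper bound, define $\bar w_i=\max(1,\min(1/h_i,1/(L_1\tau_i)))$ on $\mathcal A$. If $2^j\le\bar w_i<2^{j+1}$, then $\omega_i^{(j)}=2^j$. Thus $\bar w\le2\sum_j\omega^{(j)}$, which gives $\nu_{\bar w}\le\beta\nu_{\mathcal A}$. In case (c), this step first bounds $\lambda_{\bar w}$ by $\mathrm{tr}(G_{\bar w}(I-P))/k$, with $P$ optimal for $\mathcal A$; that expression is linear in the weights.

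Let $b<\infty$ be the least number with $\nu_w\le b\nu_{\mathcal A}$. Then $\tau_w(a_i)\ge\tau_i/b$. By admissibility, each $w_i$ is either $1$ or at most $\min(1/h_i,b/(L_2\tau_i))$. Hence $w\le\max(1,b/(2\beta))\,\bar w$. It follows that $b\le\max(\beta,b/2)$, so $b\le\beta$. ∎

### 3.2 Neighborhood Propagation

A *record* is a $b$-bit string that every holder of an item can compute from the item and the shared randomness. In cases (a) and (b), we require the record to contain the row. In case (c), we require only $b\ge k$.

**Theorem 3.2.** *There is a $\Delta$-round "guide" protocol of bandwidth $\tilde O(L_0\mathfrak Sd)$ for which the following holds with probability at least $1-n^{-4}$. For any $L\ge1$, a "table" protocol of bandwidth $\tilde O(L\mathfrak Sb)$ can be run alongside it with fresh randomness. The table gives each node $v$ a sample of $\mathcal A=\mathcal A_v^\Delta$ in which keys appear independently with probabilities $p_i\ge\min(1,L\tau_{\mathcal A}(a_i))$. The node learns the record and the probability of each sampled key. The probabilities depend on no randomness other than the guide's. Each table exceeds its bandwidth with probability at most $n^{-10}$.*

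*Proof.* Write $\tau_i^{v,t}$ for sensitivities in $\mathcal A_v^t$. Condition on Lemma 3.1 for all these sets, which are fixed in advance.

*The guide.* At time $0$, node $v$ lets $U$ be its own items. At time $t\ge1$, it lets $U$ be the union of the sets kept at time $t-1$ by itself and its neighbors. It computes the greatest admissible $w$ on $U$. It keeps, and sends to its neighbors, the items with $h_i\le2L_2\beta\tau_w(a_i)$. We claim that
$$\{i\in\mathcal A_v^t:h_i\le2L_2\tau_i^{v,t}\}\ \subseteq\ \text{kept set}\ \subseteq\ \{i\in\mathcal A_v^t:h_i\le4L_2\beta\tau_i^{v,t}\}.$$
For $t\ge1$, an item in the left set lies in $\mathcal A_u^{t-1}$ for some $u$ equal or adjacent to $v$, and $\tau_i^{u,t-1}\ge\tau_i^{v,t}$. By induction it lies in $U$. For $t=0$ this is immediate. Lemma 3.1 now gives $\tau_i^{v,t}/\beta\le\tau_w(a_i)\le2\tau_i^{v,t}$, which proves the claim. By a Chernoff bound, the right set has $\tilde O(L_0\mathfrak S)$ items.

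*Sensitivities from records.* Let $\kappa=12\beta$. We need estimates $\tilde\tau_i^{v,t}\in[\tau_i^{v,t}/\kappa,\tau_i^{v,t}]$ that $v$ can compute from a record. In cases (a) and (b), take $\tau_w(a_i)/2$.

In case (c), append $\Phi_0a_i$ to each record. Here $\Phi_0$ is a sign sketch of height $C(k+\log n)$, independent of $h$ and counted as part of the guide's randomness. Let $YY^\top$, where $Y$ has $2k$ columns, be the best rank-$2k$ approximation of $G_w$. The discarded eigenvalues are at most $\lambda_w$. Therefore
$$a^\top(YY^\top+\lambda_wI)^{-1}a=\min_y\left(\|y\|^2+\|a-Yy\|^2/\lambda_w\right)$$
lies in $[\tau_w(a),2\tau_w(a)]$. If $\lambda_w=0$, use the pseudoinverse and read the last term as the constraint $a=Yy$. With high probability $\Phi_0$ embeds $\mathrm{span}(Y,a_i)$ for all $v,t,i$. Replacing $a_i-Yy$ by $\Phi_0(a_i-Yy)$ and dividing the minimum by $6$ gives the required estimate.

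*A table.* Draw fresh shared uniform values $g_i$. At time $t$, node $v$ keeps and forwards those of its available records with $g_i\le\kappa^2L\tilde\tau_i^{v,t}$. By the same induction, it keeps all items with $g_i\le\kappa L\tau_i^{v,t}$, and only items with $g_i\le\kappa^2L\tau_i^{v,t}$. A Chernoff bound gives the bandwidth. The final sample consists of the keys with $g_i\le p_i:=\min(1,\kappa L\tilde\tau_i^{v,\Delta})$, all of which have been kept. ∎

### 3.3 Subspace Embeddings and Regression

**Theorem 3.3.** *The upper bounds in Table 1 hold for subspace embeddings and regression.*

*Proof.* Use one table whose records are the rows. Taking $L=CL_0/\varepsilon^2$ gives subspace embeddings by Fact 2.1, and hence also $\ell_1$ regression.

For regression with $p>1$, take $L=CL_0/\varepsilon$ and minimize the sampled cost. Write $F(z)=\|Az\|_p^p$ for $z=(x,-1)$, and let $F_w$ be the sampled cost. Let $z^*$ and $\hat z$ minimize $F$ and $F_w$.

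For $p=2$, an embedding of accuracy $\eta=\sqrt\varepsilon/2$ is known to suffice (see, e.g., [BDN15]). Indeed, let $e=\hat z-z^*$ and $G=A^\top A$. The normal equations give
$$e^\top G_we=e^\top(G-G_w)z^*\le\eta\|Ae\|\,\|Az^*\|.$$
So $F(\hat z)-F(z^*)=\|Ae\|^2\le4\eta^2F(z^*)$.

For other $p>1$, we bound the variance of the excess cost by its mean, as is common in learning theory [BM06]. The sample is a $\frac12$-embedding, which settles the case $F(z^*)=0$. Otherwise normalize $F(z^*)=1$. Put $b(u,v)=|u|^p-|v|^p-p|v|^{p-1}\mathrm{sgn}(v)(u-v)$. Then
$$(|u|^p-|v|^p)^2\le C(|u|^p+|v|^p)\,b(u,v).$$
By homogeneity it suffices to check this on the curve $|u|^p+|v|^p=1$. There $b$ is continuous and positive for $u\ne v$, and both sides are $\Theta((u-v)^2)$ near $u=v$.

Fix $z$ with $F(z)=1+\varepsilon$. Let $u_i=\langle a_i,z\rangle$, $v_i=\langle a_i,z^*\rangle$ and $\delta_i=|u_i|^p-|v_i|^p$. Optimality of $z^*$ gives $\sum_ib(u_i,v_i)=\varepsilon$. Also $|u_i|^p+|v_i|^p\le3\tau_{\mathcal A}(a_i)$. Over the rows with $p_i<1$, we therefore have $|\delta_i|/p_i\le3/L$ and $\sum\delta_i^2/p_i\le C\varepsilon/L$. By Bernstein's inequality, $F_w(z)-F_w(z^*)\ge\varepsilon/2$ except with probability $e^{-cL\varepsilon}$.

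Take a union bound over a $c\varepsilon$-net of the level set $\{F=1+\varepsilon\}$ in the seminorm $\|A\cdot\|_p$. The net has $(C/\varepsilon)^d$ points. Since the sample is a $\frac12$-embedding, moving to a net point changes $F_w$ by at most $\varepsilon/4$. So $F_w>F_w(z^*)$ on the whole level set. By convexity of $F_w$, the segment from $z^*$ to $\hat z$ cannot meet that set, and so $F(\hat z)<1+\varepsilon$. A union bound over the nodes finishes the proof. ∎

## 4 A Protocol for Low Rank Approximation

### 4.1 Two Perturbation Lemmas

**Lemma 4.1.** *Let $M\succ0$ and $M'\approx_\eta M$ with $\eta\le1/2$. If $P'$ projects onto the top $k$ eigenvectors of $M'$, then $\mathrm{exc}_M(P')\le16\eta\min(k\sigma_{k+1}(M),\mathrm{tail}(M))$.*

*Proof.* Let $P$ be optimal for $M$, and put $Y=I-P$ and $Y'=I-P'$. The second bound follows from $\mathrm{tr}(MY')\le\frac{1+\eta}{1-\eta}\mathrm{tr}(MY)$. For the first, $\mathrm{tr}(M'Y')\le\mathrm{tr}(M'Y)$ gives
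$$\mathrm{exc}_M(P')\le\mathrm{tr}\big((M-M')(Y'-Y)\big)=\mathrm{tr}\big((Y'-Y)(M-M')(Y'+Y)\big).$$
The last matrix has rank at most $2k$. Its norm is at most $8\eta\sigma_{k+1}(M)$, because $\|M^{1/2}Y\|^2=\sigma_{k+1}(M)$ and $\|M^{1/2}Y'\|^2\le3\sigma_{k+1}(M)$. ∎

The next lemma is a relative version of a quadratic residual bound (cf. [Mat98]).

**Lemma 4.2.** *Let $M\succ0$ and $M_0\approx_\eta M$ with $\eta\le1/50$, and suppose $\sigma_k(M_0)\ge11\mu>0$. Let $W$ be spanned by the eigenvectors of $M_0$ with eigenvalue above $2\mu$. Then $\sigma_j(M_W)\ge\sigma_j(M)-6\eta^2\mu$ for all $j\le k$.*

*Proof.* For $x\in W$ and $y\in W^\perp$ we have $y^\top My\le3\mu\|y\|^2$ and $x^\top M_0y=0$. So for every $t>0$,
$$2|x^\top My|\le2\eta\sqrt{3\mu\,x^\top Mx}\,\|y\|\le(3\eta^2\mu/t)\,x^\top Mx+t\|y\|^2.$$
Hence $M\preceq(1+3\eta^2\mu/t)M_W\oplus(3\mu+t)I$. Take $t=\sigma_j(M)/2$. Since $\sigma_j(M)>6\mu$, the eigenvalues of the second block are below $\sigma_j(M)$. The first block must then have $j$ eigenvalues that are at least $\sigma_j(M)$. Thus
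$$\sigma_j(M)\le\big(1+6\eta^2\mu/\sigma_j(M)\big)\sigma_j(M_W)\le\sigma_j(M_W)+6\eta^2\mu.\qquad∎$$

### 4.2 Protocol Description and Analysis

Let $\delta=c\varepsilon$. Run the guide for cost (c), together with the following independent tables.

- One *long table* with $L=C\log n/\delta$, whose records are the rows.
- For each power of two $\theta\in[1,2/\delta]$, a group of $L_\theta=\lceil C\log n/(\delta^2\theta)\rceil$ *short tables*, each with $L=1$. The record of key $i$ is $(\Phi a_i,\Phi'a_i,\Phi''a_i)$. The three sign sketches have height $s=C(k\theta+\log n)$ and are drawn independently for each key and table.

The total bandwidth is
$$\tilde O(kd/\delta)+\sum_\theta L_\theta\cdot\tilde O(k)\cdot\tilde O(k\theta)=\tilde O(kd/\varepsilon+k^2/\varepsilon^2).$$

Fix a node. Let $G$, $\lambda=\mathrm{tail}(G)/k$ and $\tau_i$ refer to its neighborhood, and let $G_0$ be the weighted Gram matrix from the long table. By Fact 2.1, $\hat\lambda=\frac23\mathrm{tail}(G_0)/k$ lies in $[\lambda/3,\lambda]$. The node proceeds as follows.

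1. If $\sigma_{k+1}(G_0)\le10\delta\hat\lambda$, output the top-$k$ projector of $G_0$.
2. Otherwise set $\mu=\min(\sigma_{k+1}(G_0)/10,\hat\lambda)$, and let $\theta$ be the power of two in $[\hat\lambda/\mu,2\hat\lambda/\mu)$. Let $W$ be spanned by the eigenvectors of $G_0$ with eigenvalue above $\mu$, and let $Q$ project onto $W$.
3. For each sampled record in group $\theta$, compute
$$\bar a=\arg\min_{y\in W}\|\Phi(a_i-y)\|,\qquad b'=\bar a+Q\Phi'^\top\Phi'(a_i-\bar a),\qquad b''=\bar a+Q\Phi''^\top\Phi''(a_i-\bar a).$$
4. Let $\tilde G$ be the symmetric part of $\sum b'b''^\top/(L_\theta p_i)$, summed over these records and viewed as an operator on $W$. Output its top-$k$ projector.

If $\lambda=0$, then $G_0$ has the same range as $G$ and Step 1 is exact. So assume $\lambda>0$. For $\mu\le\lambda$ we have
$$a_i^\top(G+\mu I)^{-1}a_i\le(\lambda/\mu)\tau_i.\tag{1}$$
Append the rows of $\sqrt\mu I$, kept with probability one, and apply Fact 2.1(a) at dyadic values of $\mu$. With probability at least $1-n^{-8}$, this gives, for all $\mu\in[\delta\lambda/3,\lambda]$ simultaneously,
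$$M_0:=G_0+\mu I\ \approx_\eta\ M:=G+\mu I,\qquad\eta=\tfrac1{100}\sqrt{\delta\lambda/\mu}\le\tfrac1{50}.\tag{2}$$
In Step 2 we have $\theta/2\le\lambda/\mu\le3\theta$. By (2), $\sigma_j(G_0)>\mu$ implies $\sigma_j(G)>\mu/2$. So $k<\dim W\le k+2k\lambda/\mu\le7k\theta$.

**Lemma 4.3.** *Condition on a successful guide and long table, and suppose the node reaches Step 2. With probability at least $1-n^{-4}$, we have $\tilde G+\mu I\approx_{\delta\theta/4}M_W$.*

*Proof.* Let $b_i=Qa_i$. By (1) and (2),
$$b_i^\top M_W^{-1}b_i=\max_{x\in W}\frac{\langle a_i,x\rangle^2}{x^\top Mx}\le3\theta\tau_i,\qquad\|a_i-b_i\|^2\le2\mu\,a_i^\top M_0^{-1}a_i\le9\mu\theta\tau_i.$$
Call a sketch belonging to key $i$ *good* if it embeds $\mathrm{span}(W,a_i)$. Each sketch is bad with probability at most $n^{-20}$.

Fix good values for all the first sketches $\Phi$. Then $e=a_i-\bar a$ satisfies $\|e\|^2\le3\|a_i-b_i\|^2\le27\mu\theta\tau_i$. The vectors $b'$ and $b''$ are independent, with mean $b_i$ and covariance at most $2\|e\|^2I/s$. Put $u=M_W^{-1/2}b'$ and $u'=M_W^{-1/2}b''$. Since $\sum\tau_i\le2k$ and $s\ge108k\theta$, in each table we have
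$$\sum_i\mathbb E\,uu^\top\preceq M_W^{-1/2}(G_W+\mu I)M_W^{-1/2}=I,\tag{3}$$
and likewise for $u'$. If $\Phi'$ is good, then $\|b'-b_i\|=\|Q(\Phi'^\top\Phi'-I)e\|\le\|e\|/2$. Since $M_W\succeq\mu I$, this gives $\|u\|^2\le20\theta\tau_i$. The same holds for $u'$.

For each table and key, let $Y=\mathbf 1[\text{sampled}]\,uu'^\top/(L_\theta p_i)$. These matrices are independent, and their sum has mean $M_W^{-1/2}G_WM_W^{-1/2}$. Replace $Y$ by zero whenever $\Phi'$ or $\Phi''$ is bad. With probability at least $1-n^{-10}$, this changes no summand. By Cauchy–Schwarz and the trace of (3), it changes the mean of the sum by at most $2dn^{-10}\le\delta\theta/8$ in norm.

Since $p_i\ge\tau_i$, the modified summands have norm at most $20\theta/L_\theta$. By (3), both variance sums obey the same bound. Matrix Bernstein with $t=\delta\theta/8$, followed by symmetrization, proves the lemma. ∎

**Theorem 4.4.** *Rank-$k$ approximation can be solved in $\Delta$ rounds with bandwidth $\tilde O(kd/\varepsilon+k^2/\varepsilon^2)$.*

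*Proof.* We show that the output $P$ has $\mathrm{exc}_G(P)=O(\delta k\lambda)$.

If the node stops in Step 1, use (2) with $\mu=\delta\hat\lambda$. Then $\sigma_{k+1}(M)\le12\delta\lambda$, and Lemma 4.1 gives the claim. Otherwise,
$$\mathrm{exc}_G(P)=\sum_{j\le k}\big(\sigma_j(M)-\sigma_j(M_W)\big)+\mathrm{exc}_{M_W}(P).$$
By Lemma 4.2, the sum is at most $6k\eta^2\mu\le\delta k\lambda$. By Lemmas 4.1 and 4.3, the last term is at most $4\delta\theta\min(k\sigma_{k+1}(M_W),\mathrm{tail}(M_W))$. There are two cases.

- If $\mu<\hat\lambda$, then $\sigma_{k+1}(M_W)\le12\mu$ and $\theta\mu\le2\lambda$.
- If $\mu=\hat\lambda$, then $\theta=1$ and $\mathrm{tail}(M_W)\le k\lambda+7k\mu\le8k\lambda$.

In both cases the term is $O(\delta k\lambda)$. Choose $c$ small and take a union bound over the nodes and tables. ∎

Theorems 3.3 and 4.4 together prove Theorem 1.2.

## 5 Lower Bounds

### 5.1 The Network

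Let $N=2^{m^2}$ and index $N$ *data nodes* by $z=(z_1,\dots,z_m)\in(\mathbb F_2^m)^m$. The network has the following parts.

- Data node $z$ is joined to a *port* $z$ by a path of length $\Delta-3$. The two coincide if $\Delta=3$.
- For each $(t,a,b)\in[m]\times\mathbb F_2^m\times\mathbb F_2$ there is an edge, called a *bridge*. Its left end is adjacent to the ports $z$ with $\langle a,z_t\rangle\ne b$.
- For each $y\in(\mathbb F_2^m)^m$ and $\sigma\in\mathbb F_2^m$ there is a *query node*, possibly in several copies. It is adjacent to the right ends of the $m$ bridges $(t,y_t,\sigma_t)$.
- Each query node has a pendant path of length $\Delta$. The far end holds fixed *private rows*, which no other query node sees.

There are $m2^{m+1}$ bridges. The data nodes within distance $\Delta$ of query $(y,\sigma)$ are exactly
$$D_{y,\sigma}=\{z:\langle y_t,z_t\rangle\ne\sigma_t\text{ for some }t\}.$$
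Let $\chi_y(z)=(-1)^{\sum_t\langle y_t,z_t\rangle}$. For fixed $y$, each $z$ is missing from $D_{y,\sigma}$ for exactly one $\sigma$, and that $\sigma$ has $(-1)^{|\sigma|}=\chi_y(z)$. Since $\sum_\sigma(-1)^{|\sigma|}=0$, any numbers or vectors $f_z$ satisfy
$$\sum_z\chi_y(z)f_z=-\sum_\sigma(-1)^{|\sigma|}\sum_{z\in D_{y,\sigma}}f_z.\tag{4}$$

The rows at data node $z$ will be determined by a sign array $X_z\in\{\pm1\}^K$. All items have distinct keys, and unused columns are zero. Define
$$S_{y,\sigma}=\sum_{z\in D_{y,\sigma}}X_z,\qquad\hat X_y=N^{-1/2}\sum_z\chi_y(z)X_z.$$
We write $\mathrm{avg}|\cdot|$ for the mean absolute value of an array over all of its indices. Two inputs $X,X'$ are *confusable* if every query node has an answer that is valid for both.

**Lemma 5.1.** *Let $NK$ exceed a large constant. Suppose at least half of all inputs are designated "typical", and any two confusable typical inputs satisfy*
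$$\mathrm{avg}|\hat X-\hat X'|\le1/4.\tag{5}$$
*Then every correct protocol has $RB\ge cNK/\#\text{bridges}$. If $R=\Delta$, then $B$ obeys the same bound. Moreover, (5) follows from*
$$\mathrm{avg}|S-S'|\le2^{-m}\sqrt N/4.\tag{6}$$

*Proof.* The last claim follows from (4).

Fix the randomness so that the protocol succeeds on $9/10$ of the inputs. At least $2/5$ of all inputs are then both typical and solved. The left-to-right messages on the bridges determine the outputs of all query nodes. So two solved inputs that produce the same such messages are confusable.

Fix $X'$. The function $X\mapsto\|\hat X-\hat X'\|_1$ is convex and $\sqrt{NK}$-Lipschitz, since $X\mapsto\hat X$ is orthogonal. Each entry $\xi$ of $\hat X$ is symmetric, with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. Thus $\mathbb E|\xi-u|\ge\mathbb E|\xi|\ge1/\sqrt3$ for every $u$. By Talagrand's inequality, (5) holds for at most a fraction $2e^{-cNK}$ of inputs $X$. The messages therefore take at least $e^{cNK}/5$ values, which proves the bound on $RB$.

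Now let $R=\Delta$. The left ends are at distance at least $\Delta-2$ from the data, so their messages before round $\Delta-1$ do not depend on $X$. Their messages in round $\Delta$ do not affect any query node. Hence only round $\Delta-1$ needs to be counted. ∎

**Choice of $m$.** Unless stated otherwise, $m$ is the largest integer with
$$\varepsilon\sqrt N\le32^{-m}.\tag{7}$$
Then $m=O(\sqrt{\log(1/\varepsilon)})$ and $N\ge\varepsilon^{-2}2^{-O(m)}$, so Lemma 5.1 gives the bound $K/(\varepsilon^2\Gamma)$. By taking $\varepsilon_0$ small, we may assume that $m$ exceeds any given constant.

### 5.2 Lower Bound for Subspace Embeddings

**Theorem 5.2.** *Theorem 1.1 holds for $\ell_p$ subspace embeddings, with bound $d^{\bar p+1}/(\varepsilon^2\Gamma)$.*

*Proof.* **The bound $d^2/(\varepsilon^2\Gamma)$ for every $p$.** Let $r=\lfloor d/2\rfloor$. Give node $z$ the rows of $A_z=[I_r,X_z]$, where $X_z\in\{\pm1\}^{r\times r}$. For $x\in\{\pm1\}^r$,
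$$\|A_z(x,e_j)\|_p^p=2^{p-1}\big(r+\langle x,X_ze_j\rangle\big).$$
Confusable inputs therefore satisfy $|\langle x,(S_{y,\sigma}-S'_{y,\sigma})e_j\rangle|\le4\varepsilon Nr$ for all $x$ and $j$. Maximizing over $x$ gives $\mathrm{avg}|S-S'|\le4\varepsilon N$. So (6) holds, with $K=r^2$ and all inputs typical.

**The case $p>2$.** By the first part, we may assume that $d$ exceeds a constant depending on $p$. Let $q=\Theta(\sqrt d)$ be a prime with $r:=q^2\le d/2$. Put $\rho=p/q\le1$ and $J=\lfloor(\gamma/\rho)^p\rfloor$. Here $\gamma\le1/2$ is a small constant, and the constants $C$ below do not depend on it.

Let $u_1,\dots,u_J\in\{0,1\}^r$ be the indicators of the graphs of distinct polynomials over $\mathbb F_q$ of degree less than $\lceil p\rceil$. Then $\rho_{il}=\langle u_i,u_l\rangle/q$ equals $1$ for $i=l$ and lies in $[0,\rho]$ otherwise. Node $z$ holds the rows $(u_l,X_{z,l})$ with $X_{z,l}\in\{\pm1\}^r$. Thus $K=Jr=\Omega(d^{p/2+1})$.

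For $w\in\{\pm1\}^r$ let $t_{z,l}=\langle X_{z,l},w\rangle/r\in[-1,1]$. At the vector $(u_i/q,\gamma w/r)$, the rows of node $z$ have cost
$$F_z(i,w)=\sum_l|\rho_{il}+\gamma t_{z,l}|^p.$$
For fixed $w$, the quantity $\|(t_{z,l})_l\|_p$ is a convex $r^{-1/2}$-Lipschitz function of $X_z$, with mean at most $CJ^{1/p}/\sqrt r\le C$. Talagrand's inequality and a union bound over the $2^r$ vectors $w$ give $\mathbb E\max_w\sum_l|t_{z,l}|^p\le C$. Hence
$$V:=\sum_z\max_w\sum_l(\rho+\gamma|t_{z,l}|)^p\quad\text{satisfies}\quad\mathbb EV\le C\gamma^pN.$$
Note also that $\sum_zF_z(i,w)\le2^pN+V$.

We isolate the part of the cost that is linear in $w$:
$$\sum_z\chi_y(z)\big(F_z(i,w)-F_z(i,-w)\big)=\frac{2p\gamma\sqrt N}{r}\langle\hat X_{y,i},w\rangle+E_1+E_2.\tag{8}$$
Here $E_1=\sum_z\chi_y(z)\psi(t_{z,i})$ with $\psi(t)=(1+\gamma t)^p-(1-\gamma t)^p-2p\gamma t$, and $E_2$ collects the rows $l\ne i$.

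The function $\psi$ is odd, and $|\psi(t)|\le C\gamma^2|t|$ on $[-1,1]$. So $E_1$ is centered and subgaussian with variance proxy $C\gamma^4N/r$. It follows that $\mathbb E\max_w|E_1|\le C\gamma^2\sqrt N$.

The $(z,l)$ term of $E_2$ is odd in $X_{z,l}$. By the mean value theorem, its absolute value is at most $2p\rho(\rho+\gamma|t_{z,l}|)^{p-1}$. Since $2p-2\ge p$, the squares of these terms sum to at most $CV/r$ for every $w$. Multiply each $X_{z,l}$ by an independent random sign, which changes neither the input distribution nor $V$. Hoeffding's inequality over these signs gives $\mathbb E\max_w|E_2|\le C\,\mathbb E\sqrt V\le C\gamma^{p/2}\sqrt N$.

Call $X$ typical if both $V$ and the average of $\max_w|E_1+E_2|$ over $(y,i)$ are at most four times their expectations. At least half of all inputs are typical. For confusable typical inputs, (4) shows that the left sides of (8) differ by at most $C2^m\varepsilon N$. Maximizing over $w$ and averaging over $(y,i)$ gives
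$$\mathrm{avg}|\hat X-\hat X'|\le C\big(2^m\varepsilon\sqrt N/\gamma+\gamma+\gamma^{p/2-1}\big).$$
Choose $\gamma$ small and then $m$ large. By (7), we obtain (5). ∎

### 5.3 Lower Bound for Regression

**Theorem 5.3.** *Theorem 1.1 holds for $\ell_p$ regression, with bound $d^2/(\varepsilon\Gamma)$ for $p>1$ and $d^2/(\varepsilon^2\Gamma)$ for $p=1$.*

*Proof.* Let $r=\lfloor(d-1)/2\rfloor$. Node $z$ holds the rows of $[I_r,X_z]$ with label zero, where $X_z\in\{\pm1\}^{r\times r}$. Write the unknown vector as $(x,x')$. Each query $(y,\sigma)$ has one copy for each $j\in[r]$, whose private rows contribute the cost
$$\Lambda^p\|x'-e_j\|_p^p+\sum_{i\le r}\psi(x_i).$$
The function $\psi$, chosen below, satisfies $\psi\ge1$ and $\psi(0)\le2N$.

Write $D=D_{y,\sigma}$, and let $s_i$ be the $(i,j)$ entry of $S_{y,\sigma}$. When $x'=e_j$, the total cost is $\sum_i\varphi_{s_i}(x_i)$, where
$$\varphi_s(t)=\tfrac{|D|+s}2|t+1|^p+\tfrac{|D|-s}2|t-1|^p+\psi(t).$$
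The minimum of this restricted cost lies in $[1,3Nr]$. So a valid answer has $\|x'-e_j\|_\infty\le CNr/\Lambda$. Resetting $x'$ to $e_j$ increases the $\ell_p$ norm of the residual by at most $CN^2r^3/\Lambda$. For a large integer $\Lambda=\mathrm{poly}(d/\varepsilon)$, every valid answer therefore satisfies
$$\sum_i\big(\varphi_{s_i}(x_i)-\min\varphi_{s_i}\big)\le C\varepsilon Nr.\tag{9}$$

**The case $p>1$.** Choose $m$ by (7) with $\sqrt\varepsilon$ in place of $\varepsilon$, and let $\psi(t)=N|t+1|^p+N|t-1|^p$. With $N'=2N+|D|$, we have $\min\varphi_s=N'g(s/N')$, where
$$g(b)=\min_t\Big(\tfrac{1+b}2|t+1|^p+\tfrac{1-b}2|t-1|^p\Big),\qquad|b|\le\tfrac13.$$
The minimizer $t(b)\in(-1,1)$ solves $\big(\frac{1-t}{1+t}\big)^{p-1}=\frac{1+b}{1-b}$, so it is smooth with $t'(b)<0$. Also $g'(b)=\frac12\big((1+t(b))^p-(1-t(b))^p\big)$. By compactness, $g''\le-c$ on $[-\frac13,\frac13]$.

Suppose $x$ satisfies (9) for both $(s_i)$ and $(s_i')$. Since $\varphi_s$ is affine in $s$, averaging the two inequalities gives
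$$C\varepsilon Nr\ge\sum_i\Big(\min\varphi_{(s_i+s_i')/2}-\tfrac12\min\varphi_{s_i}-\tfrac12\min\varphi_{s_i'}\Big)\ge\frac cN\sum_i(s_i-s_i')^2.$$
So confusable inputs have $\mathrm{avg}|S-S'|\le C\sqrt\varepsilon N$, which gives (6). Here $N\ge\varepsilon^{-1}2^{-O(m)}$, and Lemma 5.1 gives the bound.

**The case $p=1$.** Let $T=\lceil16\cdot2^m\sqrt N\rceil$ and $\psi(t)=\sum_{l=-T}^T|t-l/T|$. Scaling all rows by $T$ makes them integral and does not change the valid answers.

Clipping $x_i$ to $[-1,1]$ cannot increase the restricted cost, so we assume it has been clipped. On that interval, $\psi$ is the piecewise linear interpolant of $T+1+Tt^2$ at the multiples of $1/T$. So $\varphi_s(t)$ equals a constant plus $st+Tt^2$ plus an error in $[0,1/(4T)]$.

Let $\bar s$ be $s$ clipped to $[-2T,2T]$. The quadratic is minimized on $[-1,1]$ at $-\bar s/(2T)$. By strong convexity and (9),
$$\frac1r\sum_i(2Tx_i+\bar s_i)^2\le C\varepsilon NT+1.$$
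Also $|s-\bar s|\le s^2/(2T)$, and each entry of $S$ has second moment at most $N$. So at least half of all inputs satisfy $\mathrm{avg}|S-\bar S|\le N/T$, and we call these typical. Confusable typical inputs satisfy
$$\mathrm{avg}|S-S'|\le2N/T+2\sqrt{C\varepsilon NT+1}.$$
By (7), this gives (6) for large $m$. ∎

### 5.4 Lower Bound for Low Rank Approximation

Private rows let us open a spectral gap of any size we choose. The next lemma shows that a near-optimal projector then reveals the entries across the gap.

**Lemma 5.4.** *Let $G=bI+T\Pi+H$, where $\Pi$ is a rank-$k$ orthogonal projector and $H$ is symmetric with $\|H\|\le T/4$. Put $Z=\Pi H(I-\Pi)$. If $\mathrm{exc}_G(P)\le\xi$, then*
$$\|Z-T\,\Pi P(I-\Pi)\|_F\le C\big(\sqrt{T\xi}+\|H\|\,\|Z\|_F/T\big).$$

*Proof.* We may take $b=0$. Let $P^*$ be optimal, and put $E=P-P^*$ and $G'=G-\sigma_k(G)I$. In an eigenbasis of $G$, the entry $(E^2)_{jj}$ equals $1-P_{jj}$ for $j\le k$ and $P_{jj}$ for $j>k$. Thus $\mathrm{exc}_G(P)=\mathrm{tr}(|G'|E^2)$. Since $\|G'\|\le3T$, the commutator satisfies
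$$\|[G,P]\|_F=\|[G',E]\|_F\le2\|G'E\|_F\le2\sqrt{3T\xi}.$$

Next let $F=P-\Pi$. With respect to $\Pi$, the diagonal blocks of $F$ agree up to sign with those of $F^2$. Hence
$$\xi\ge\mathrm{tr}(G(\Pi-P))=\tfrac T2\|F\|_F^2-\mathrm{tr}(HF)\ge\tfrac T4\|F\|_F^2-2\|Z\|_F\|F\|_F.$$
This gives $\|F\|_F\le8\|Z\|_F/T+2\sqrt{\xi/T}$. Finally,
$$\Pi[G,P](I-\Pi)=T\,\Pi P(I-\Pi)-Z+\Pi[H,F](I-\Pi),$$
and the last term has Frobenius norm at most $2\|H\|\,\|F\|_F$. ∎

**Theorem 5.5.** *For $d\ge2k$, Theorem 1.1 holds for rank-$k$ approximation, with bound $(kd/\varepsilon+k^2/\varepsilon^2)/\Gamma$.*

*Proof.* It suffices to prove each term when it is the larger one. Private copies of standard basis vectors can add any nonnegative integer diagonal matrix to a query's Gram matrix.

**The term $k^2/\varepsilon^2$.** We use only the first $2k$ columns. Projecting an output subspace onto these coordinates and extending it to dimension $k$ does not increase its cost. So we may assume $d=2k$.

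Let $\alpha=\lceil\sqrt k\rceil$. Node $z$ holds $[\alpha I_k,X_z]$ with $X_z\in\{\pm1\}^{k\times k}$. For a query with visible set $D$ and sum $S$, the private rows add $T+|D|k$ to the first $k$ diagonal entries and $|D|\alpha^2$ to the others. With $\Pi$ the projector onto the first $k$ coordinates, the query's Gram matrix is
$$G=|D|(\alpha^2+k)I+T\Pi+H,\qquad H=\begin{pmatrix}0&\alpha S\\ \alpha S^\top&\sum_{z\in D}(X_z^\top X_z-kI)\end{pmatrix}.$$
Apply items 2 and 3 of Section 2.3 with $t=Cm$, and take a union bound over the $N2^m$ queries. For at least half of all inputs, every query has $\|H\|\le H_0:=Cm^2k\sqrt N$. Call these inputs typical.

Set $T=\lceil4^mH_0\rceil$, which is at most $Nk$ for large $m$. A valid answer has excess at most $\varepsilon\,\mathrm{tr}\,G\le C\varepsilon Nk^2$. Also $\|Z\|_F=\alpha\|S\|_F\le\sqrt kH_0$. Applying Lemma 5.4 to two confusable typical inputs gives
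$$\mathrm{avg}|S-S'|\le\frac C{\alpha k}\Big(\sqrt{T\varepsilon Nk^2}+4^{-m}\sqrt kH_0\Big)\le C\sqrt N\Big(m2^m\sqrt{\varepsilon\sqrt N}+m^24^{-m}\Big).$$
By (7), this gives (6) for large $m$, with $K=k^2$.

**The term $kd/\varepsilon$, for $d\ge k/\varepsilon$.** This part adapts the idea of Woodruff's streaming bound [Woo14], and it loses no factor $\Gamma$. Let $J=k\lfloor c_0/\varepsilon\rfloor\le d/2$, $r=d-J$ and $\alpha=\lceil\sqrt r\rceil$.

A single data node holds $[\alpha I_J,X]$ with $X\in\{\pm1\}^{J\times r}$. A path of length $\Delta-2$ joins it to the left end of a single bridge. Split $[J]$ into blocks of size $k$. For each block, attach a query node to the right end, with a pendant path as before. The proof of Lemma 5.1 applies to this network with $N=1$, $K=Jr$ and $\hat X=X$.

The private rows of block $\mathcal I$ add $T\Pi$, where $\Pi$ projects onto the coordinates in $\mathcal I$ and $T=C_1r$. Let $H$ be the Gram matrix of the data node. By item 2 of Section 2.3, $\|H\|\le Cr$ for at least half of all inputs, and we call these typical.

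The nonzero part of $Z$ is $\alpha X_{\mathcal I}$, where $X_{\mathcal I}$ consists of the rows of $X$ in the block. The projector $\Pi$ has cost at most $\mathrm{tr}\,H\le5rJ$, so a valid answer has excess at most $5c_0rk$. By Lemma 5.4, confusable typical inputs satisfy
$$\mathrm{avg}|X_{\mathcal I}-X'_{\mathcal I}|\le\frac{\|Z-Z'\|_F}{\alpha\sqrt{kr}}\le C\big(\sqrt{C_1c_0}+1/C_1\big).$$
Choose the integer $C_1$ large and then $c_0$ small. Then (5) holds, and the lower bound is $\Omega(Jr)=\Omega(kd/\varepsilon)$. ∎

Theorems 5.2, 5.3 and 5.5 together prove Theorem 1.1.
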